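# HOW MANY SCENARIOS DOES ROBUST VEHICLE ROUTING WITH TIME WINDOWS NEED?

Claude

*Autonomous unpublished manuscript*

KEYWORDS: robust vehicle routing; time windows; budget uncertainty polytope; scenario reduction; lower bounds.

ABSTRACT: This paper studies how many travel time scenarios are needed to replace the budget uncertainty polytope without changing the feasible routes, whatever the time windows. We ask whether it helps to use scenarios in which some arcs are *faster* than nominal, although the model contains only delays. Fix the budget $\Gamma$ and consider the complete digraph on $n$ nodes. For routes of at most $L$ arcs, with $L\ge 2\Gamma+1$ fixed, the worst-case number is $\Theta(n^{2\Gamma})$ for scenarios in the polytope, $\Theta(n^\Gamma)$ for arbitrary scenarios without speed-ups, and $\Theta(\log n)$ with speed-ups. In the worst case, the gain from speed-ups disappears once $L\ge(\Gamma+1)\log_2 n$. When all deviations are equal, speed-ups help even without a length limit. They lower the exponent of $n$ from $\lceil\Gamma/2\rceil$ to exactly $(\Gamma-1)/4$ for $\Gamma\ge13$. For smaller budgets, we obtain upper and lower exponents that differ by at most $3/4$.

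## 1. Introduction

This paper is concerned with the *vehicle routing problem with time windows* under the budget uncertainty of [3]. Each arc has a nominal travel time and a deviation, and a route must respect its time windows whenever at most $\Gamma$ of its arcs are delayed. The resource inequalities formulation of [1] expresses this requirement with one copy of the arrival time variables per scenario, so its size is governed by the number of scenarios.

The search for small scenario sets was raised in [1], where it is also noted that the scenarios need not be extreme points of the uncertainty polytope. That freedom is used there to combine the scenarios of different vehicles. For each single vehicle, the method discards dominated extreme points, and of the order of $n^{2\Gamma}$ remain on a complete digraph with $n$ nodes.

Domination rests on the principle that slower scenarios are more informative. We ask the opposite question: *can scenarios with speed-ups describe robustness against delays more economically than scenarios with delays only?* They can. A speed-up on some arcs allows a scenario to delay many other arcs without cutting off any robust route.

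Several works are close to ours. Domination between scenarios was studied for network design by [11]. For uncertain objective functions, [5] define *sufficient sets*, which preserve the worst-case value of every solution. They study the complexity of finding a smallest sufficient subset of a given list and give optimization models for this task. By Lemma 1 below, our scenario sets are sufficient sets for the family of paths. Artificial scenarios that give approximation guarantees are constructed in [2, 6]. For the routing problem itself, [9] give a compact formulation with $\Gamma+1$ *coupled* copies of the arrival times. We do not improve on its size. Our subject is uncoupled copies, each an ordinary deterministic time window constraint, as used in scenario generation. We know of no earlier improvement on the count of [1], and of no earlier lower bound for arbitrary scenarios in this problem.

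Table 1 summarizes our results. It concerns scenario sets that work for all time windows, as those of [1] do.

TABLE 1. Order of the least number of scenarios on the complete digraph, for fixed $\Gamma$ and routes of at most $L\ge2\Gamma+1$ arcs.

| Deviations | In the polytope | No speed-ups | Speed-ups, $L$ fixed | Speed-ups, no length limit |
|---|---|---|---|---|
| worst case | $n^{2\Gamma}$ | $n^{\Gamma}$ | $\log n$ | $n^{\Gamma}$ |
| all equal | $n^{\Gamma+1}$ | $n^{\lceil\Gamma/2\rceil}$ | $\log n$ | $n^{(\Gamma-1)/4}$ (∗) |

Entry (∗) is our main result. It holds up to polylogarithmic factors for $\Gamma\ge13$ and for $\Gamma\in\{1,5,9\}$. For the nine other budgets the lower bound still holds, but our upper bound has exponent $\lceil(\Gamma-1)/4\rceil$.

Section 2 defines exact scenario sets. Section 3 treats scenarios without speed-ups and draws a consequence for column-and-row generation. Section 4 studies speed-ups for arbitrary deviations, and Section 5 for equal deviations. Section 6 concludes, and Appendix A proves the lower bound in (∗).

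## 2. Exact scenario sets

Let $G=(N,A)$ be a digraph with $n$ nodes, nominal times $\overline t>0$ and deviations $\hat t\ge0$. For an integer $\Gamma\ge1$, the budget polytope of one vehicle is

$$\mathcal T_\Gamma=\Big\{(\overline t_e+\delta_e\hat t_e)_{e\in A}:\ 0\le\delta\le1,\ \sum_{e\in A}\delta_e\le\Gamma\Big\}.$$

Every node $v$, depots included, has a time window $[a_v,b_v]\subset\mathbb R_+$, and waiting is free. Paths are elementary and have at least one arc. We write $|p|$ for the number of arcs of $p$ and $t(p)=\sum_{e\in p}t_e$. In asymptotic statements $\Gamma$ is fixed, and constants may depend on it.

**2.1. Resource inequalities.** A path $p=(v_1,\dots,v_m)$ is *feasible* for $t\in\mathbb R^A$ if there are times $y_v\in[a_v,b_v]$ with $y_v\ge y_u+t_{uv}$ on each of its arcs. Unrolling the earliest schedule shows, as in [1, (17)], that this is equivalent to

$$a_{v_k}+t(v_k,\dots,v_l)\le b_{v_l},\qquad 1\le k<l\le m. \tag{1}$$

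We describe a scenario $t=\overline t+s$ by its delay vector $s\in\mathbb R^A$. A negative component of $s$ is a *speed-up*. As in [1], scenarios are arbitrary real vectors. All those we construct satisfy $s\ge-\Gamma\max_e\hat t_e$.

A finite set $\mathcal S$ of scenarios is *exact for length $L$* if the following holds for all time windows: a path with at most $L$ arcs is feasible for every $t\in\mathcal T_\Gamma$ if and only if it is feasible for every $t\in\overline t+\mathcal S$. Let $\sigma(L)$ be the least size of such a set. We define $\sigma_+(L)$ in the same way for scenarios with $s\ge0$, and $\sigma_{\rm in}(L)$ for scenarios with $\overline t+s\in\mathcal T_\Gamma$. We omit $L$ when there is no length limit.

Exact sets give correct formulations for a whole fleet, provided no nominally feasible route has more than $L$ arcs. Indeed, each node is served by one vehicle, so the $i$-th scenarios of all vehicles can share one copy of $y$. This is the diagonal construction of [1]. Adding the nominal scenario excludes subtours and longer routes. Hence it suffices to study one vehicle.

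**2.2. Safe and tight scenarios.** Let $h(p)$ be the sum of the $\min(\Gamma,|p|)$ largest deviations on $p$, so that $\max_{t\in\mathcal T_\Gamma}t(p)=\overline t(p)+h(p)$.

**Lemma 1.** *A set $\mathcal S$ is exact for length $L$ if and only if $\max_{s\in\mathcal S}s(p)=h(p)$ for every path with $|p|\le L$.*

*Proof:* Sufficiency follows from (1). For necessity, fix $p$ and let $C$ exceed $|t(q)|$ for all paths $q$ and all $t\in\mathcal T_\Gamma\cup(\overline t+\mathcal S)$. Give the first node of $p$ the window $[2C,2C]$, its last node $[0,2C+\beta]$, and all other nodes $[0,3C]$, where $|\beta|\le C$. Then (1) reduces to $t(p)\le\beta$. Varying $\beta$ shows that the two maxima agree. ∎

We call $s$ *safe* if $s(p)\le h(p)$ for all paths, and *tight for $p$* if $s(p)=h(p)$. Lemma 1 applied to single arcs gives $s\le\hat t$ for every member of an exact set. This yields the next fact.

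**Lemma 2.** *If a member $s$ of an exact set is tight for a path with at most $\Gamma$ arcs of positive deviation, then $s=\hat t$ on every arc of that path.*

## 3. Scenarios without speed-ups

**3.1. Node scenarios.** A path leaves each node at most once. This fact is used in [1] to discard extreme points, and conflicts of the same kind are used in [4] to strengthen dualized formulations. It also allows us to merge scenarios.

**Proposition 1.** *For every digraph with $n\ge\Gamma$ nodes and all deviations, $\sigma_+\le\binom n\Gamma$.*

*Proof:* For each set $Z$ of $\Gamma$ nodes, let $s_{uv}=\hat t_{uv}$ if $u\in Z$ and $s_{uv}=0$ otherwise. A path has at most $\Gamma$ arcs with tail in $Z$, so $s$ is safe. It is tight for $p$ when $Z$ contains the tails of the arcs counted in $h(p)$. ∎

We call these *node scenarios*. For the 20-node instance with $\Gamma=2$ in [1, Section 5.3], the reductions made there leave $2.96\cdot10^4$ scenarios. Proposition 1 leaves at most $\binom{22}2=231$, counting both depots.

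The next result completes the first two columns of Table 1. The bound $\sigma_{\rm in}=O(n^{2\Gamma})$ comes from listing the extreme points.

**Proposition 2.** *Let $G$ be complete, $L\ge2\Gamma+1$ and $m=\lfloor n/2\rfloor>\Gamma$.*

1. *For some deviations, $\sigma_{\rm in}(L)\ge\Gamma!\binom m\Gamma^2$.*
2. *For some deviations, $\sigma_+(L)\ge\binom m\Gamma$.*
3. *If $\hat t\equiv1$, then $\sigma_{\rm in}(L)=n(n-1)\cdots(n-\Gamma)$ and $\sigma_+(L)=\Theta(n^{\lceil\Gamma/2\rceil})$.*

*Proof:* 1. Take disjoint sets $U,W$ of $m$ nodes. Set $\hat t=1$ on the arcs from $U$ to $W$, and $\hat t=0$ elsewhere. Any $\Gamma$ node-disjoint arcs from $U$ to $W$ can be joined into a path by $\Gamma-1$ arcs of deviation zero. A scenario of the polytope that is tight for this path spends its whole budget on these $\Gamma$ arcs. Each choice therefore needs its own scenario.

2\. Set $\hat t=1$ on $m$ node-disjoint arcs, and $\hat t=0$ elsewhere. By Lemma 2, any $\Gamma$ of these arcs have delay 1 in a common scenario. A nonnegative scenario cannot give delay 1 to $\Gamma+1$ of them, since they lie on a path with $2\Gamma+1$ arcs.

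3\. Within the polytope, the only scenario tight for a path with $\Gamma$ arcs is its incidence vector. These scenarios suffice, because every path contains or is contained in such a path.

For the upper bound on $\sigma_+$, delay all arcs incident to at most $\lfloor\Gamma/2\rfloor$ chosen nodes. If $\Gamma$ is odd, also delay the arcs leaving at most one further node. These scenarios are safe. Given $p=(v_1,v_2,\dots)$, choose $v_2,v_4,\dots,v_{2\lfloor\Gamma/2\rfloor}$, and $v_\Gamma$ as the further node, as far as these exist. This delays the first $\min(\Gamma,|p|)$ arcs of $p$.

For the lower bound, consider a member of a nonnegative exact set. As in part 2, its arcs of delay 1 include no $\Gamma+1$ node-disjoint arcs, so some $2\Gamma$ nodes meet all of them. A tight path with $\Gamma$ arcs contains at least $\lceil\Gamma/2\rceil$ of these nodes. Thus the scenario is tight for $O(n^{\Gamma+1-\lceil\Gamma/2\rceil})$ of the $\Theta(n^{\Gamma+1})$ such paths. ∎

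**3.2. Column-and-row generation.** The algorithm of [1] adds violated extreme points one at a time, until the optimal solution of the restricted problem is robust. If a violated node scenario is added instead, at most $\binom n\Gamma$ scenarios are ever generated. With extreme points, $\Omega(n^{2\Gamma})$ may be necessary.

To see this, take one vehicle and customers $U\cup W$ with the deviations of Proposition 2.1, and add two depots. Let all nominal times be 1 and all windows $[0,2m+\Gamma]$. Arcs from $U$ to $W$ cost 0 and the others cost 1. A route is robust exactly when it uses fewer than $\Gamma$ arcs from $U$ to $W$.

Given $\Gamma$ node-disjoint arcs from $U$ to $W$, consider a route that visits the rest of $W$, then these arcs, then the rest of $U$. It is cheaper than every robust route, and the only extreme point that cuts it off is the one delaying these $\Gamma$ arcs. Hence all $\Gamma!\binom m\Gamma^2$ such points must be generated.

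## 4. Scenarios with speed-ups

Example 1 shows the mechanism in its simplest form.

**Example 1.** *Let $\Gamma=1$ and $\hat t\equiv1$. For $\pi:N\to\{0,1\}$, set $s_{uv}=\pi(v)-\pi(u)$. Delays telescope along a path, so $s$ is safe. It is tight for every path from level 0 to level 1. Give the nodes distinct binary labels, and let $\pi$ range over the bits and their complements. The ends of a path differ in some bit, so $\sigma\le2\lceil\log_2n\rceil$.*

**4.1. Short routes.** To extend Example 1, we assign levels at random, in the manner of color-coding [12]. The following lemma is standard, and explicit constructions can be found in [10].

**Lemma 3.** *For $q\ge2$ and $k\ge1$, there is a family $\mathcal F(q,k)$ of at most $\lceil q^kk\ln(qn)\rceil$ maps $N\to\{0,\dots,q-1\}$ such that every assignment of values to at most $k$ nodes extends to a member of the family.*

*Proof:* There are at most $(qn)^k$ nonempty assignments. Each is missed by $M$ independent uniform maps with probability less than $\exp(-Mq^{-k})$. The union bound gives the result. ∎

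**Proposition 3.** *For every digraph and all deviations, there is a set of at most*

$$\big\lceil(\Gamma+1)^{L+1}(L+1)\ln((\Gamma+1)n)\big\rceil$$

*safe scenarios that is exact for length $L$.*

*Proof:* Let $D=\max_e\hat t_e$. For $f\in\mathcal F(\Gamma+1,L+1)$, define

$$s_{uv}=\begin{cases}\hat t_{uv}&\text{if }f(v)>f(u),\\-D\,(f(u)-f(v))&\text{otherwise.}\end{cases}$$

Consider a path $p$ of any length on which $f$ increases $k$ times. These $k$ arcs contribute at most $h(p)+D\max(k-\Gamma,0)$. The net increase of $f$ is at most $\Gamma$, so its total decrease is at least $\max(k-\Gamma,0)$. Hence $s$ is safe.

If $|p|\le L$, mark the arcs counted in $h(p)$. Some $f$ assigns to each node of $p$ the number of marked arcs that precede it. The corresponding scenario is tight for $p$. ∎

For fixed $L$, the logarithm cannot be improved.

**Proposition 4.** *If $G$ is complete, $\hat t\equiv1$ and $L\ge\Gamma+1$, then $\sigma(L)\ge\log_2n-O(\log\log n)$.*

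*Proof:* Let $\mathcal S$ be exact and have size $M$. The *type* of a node $v$ is the set of $s\in\mathcal S$ that are tight for some path with $\Gamma$ arcs starting at $v$. Fix such a path $q(s,v)$ for each $s$ in the type of $v$.

Suppose that more than $M\Gamma+1$ nodes have the same type as $v$. Then one of them, $u\ne v$, lies on none of the paths $q(s,v)$. Take a path with $\Gamma$ arcs that starts with $(u,v)$, and a scenario $s$ tight for it. Then $s_{uv}=1$, and $s$ belongs to the type of $u$, hence to that of $v$. The arc $(u,v)$ followed by $q(s,v)$ has delay $\Gamma+1$, contradicting Lemma 1. Therefore $n\le2^M(M\Gamma+1)$. ∎

**4.2. Long routes.** We show next that the exponential dependence on $L$ in Proposition 3 is unavoidable.

**Proposition 5.** *Let $G$ be complete, and let $k\ge1$ be an integer with $n\ge3\Gamma2^k$ and $L\ge(\Gamma+1)(k+2)$. There are deviations in $\{0,1\}$ for which $\sigma(L)\ge2^{\Gamma k}$.*

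*Proof:* Take $\Gamma$ complete binary trees with $2^k$ leaves each. List the vertices of each tree recursively in the order left subtree, root, right subtree, and concatenate the lists. Replace every leaf by two consecutive nodes, and call the arc from the first to the second a *leaf arc*. This uses fewer than $3\Gamma2^k$ nodes. Leaf arcs have deviation 1, and all other arcs have deviation 0.

Choose one leaf in each tree. Consider the path that visits, in list order, the nodes of these leaves and all their ancestors. It has $\Gamma(k+2)$ nodes and $\Gamma$ leaf arcs. There are $2^{\Gamma k}$ such paths.

Suppose that a member $s$ of an exact set is tight for two of them, $p$ and $p'$. By Lemma 2, $s=\hat t$ on both. In some tree their leaves differ, say with the leaf of $p$ first. The lowest common ancestor $z$ of these leaves is on both paths and lies between the two leaves in the list. Following $p$ up to $z$ and then $p'$ gives a path, since the list order is respected. It has at most $(\Gamma+1)(k+2)$ nodes and delay $\Gamma+1$, contradicting Lemma 1. ∎

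By Propositions 3 and 5, the worst-case value of $\sigma(L)$ is $n^{o(1)}$ if and only if $L=o(\log n)$. Taking $k=\lfloor\log_2(n/(4\Gamma))\rfloor$ and using Proposition 1, it is $\Theta(n^\Gamma)$ when $L\ge(\Gamma+1)\log_2n$.

Without a length limit, this order remains necessary even if the scenarios are tailored to the time windows. The proof uses a midpoint argument of the kind found in [7].

**Proposition 6.** *For every $m>\Gamma$, there is an instance with one vehicle, $3m+1$ nodes and fixed time windows in which every scenario set that accepts exactly the robust routes has at least $\binom m\Gamma$ members.*

*Proof:* Take nodes $z_0,\dots,z_m$, of which $z_0$ and $z_m$ are the depots. Stage $i\in\{1,\dots,m\}$ has two more nodes and consists of the arcs of the paths $(z_{i-1},u_i,v_i,z_i)$ and $(z_{i-1},v_i,u_i,z_i)$. Arc $(u_i,v_i)$ has nominal time 1 and deviation 2. All other arcs have nominal time 2 and deviation 0. Every window is $[0,b]$ with $b=6m+\Gamma-1$.

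A route is determined by the set $R$ of stages in which it uses $(u_i,v_i)$. Its worst-case duration is $6m-|R|+2\min(|R|,\Gamma)$, so it is robust if and only if $|R|\ne\Gamma$.

Let $t$ accept all robust routes. Let $\varphi(R)$ be the largest value of $t(q)$ over the subpaths $q$ of route $R$ that have an arc in stage 1 and an arc in stage $m$. This is a sum of terms that each depend on one stage, so

$$\varphi(R)+\varphi(R')=\varphi(R\cup R')+\varphi(R\cap R'). \tag{2}$$

If $t$ rejects $R$, some subpath $q$ has $t(q)>b$. This subpath has an arc in every stage, since otherwise changing a missed stage gives a robust route containing $q$. Hence $\varphi(R)>b$. For distinct $R,R'$ of size $\Gamma$, the right-hand side of (2) is at most $2b$. Thus $t$ rejects at most one of the $\binom m\Gamma$ routes that are not robust. ∎

## 5. Equal deviations

Suppose now that all deviations have the same positive value, which we scale to 1. Then $h(p)=\min(|p|,\Gamma)$. A scenario is safe if and only if every arc has delay at most 1 and every path has delay at most $\Gamma$.

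**Proposition 7.** *Let $G$ be complete, $\hat t\equiv1$, and $\Gamma\ge1$ be fixed. Then*

$$\sigma=\Omega\big(n^{(\Gamma-1)/4}/\log^{\Gamma-1}n\big)\qquad\text{and}\qquad\sigma=O\big(n^{\lceil(\Gamma-1)/4\rceil}\log^\Gamma n\big).$$

*If $\Gamma\ge13$, then $\sigma=O(n^{(\Gamma-1)/4}\log^\Gamma n)$.*

The upper bounds pass to every digraph by restriction. We prove them below, and the lower bound in Appendix A. Example 1 covers $\Gamma=1$, so we assume $\Gamma\ge2$.

**5.1. Ladders and hubs.** Call a pair of positive integers $(j,w)$ *admissible* if

$$w\le\Gamma-1\le w+3j\le\Gamma+2,$$

and put $g=(\Gamma-1-w)/j\in[0,3]$. Given a set $Z$ of $j$ nodes, called *hubs*, and levels $\pi:N\to\{0,\dots,w+1\}$, define

$$s_{uv}=\min\{1,\ \pi(v)-\pi(u)+g\,\mathbf 1_Z(v)\}. \tag{3}$$

**Example 2.** *Let $\Gamma=5$ and $j=w=1$, so that $g=3$. Consider a path with levels $0,1,2,\mathbf 0,1,2$, where the bold node is the hub. Each of its five arcs has delay 1. Any number of nodes of level 1 or 2 can be inserted after the second or fifth node without changing the total delay.*

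In general, the first $w$ nodes of a path form a *ladder* that climbs to the two top levels. The path then leaves these levels only at the hubs.

**Lemma 4.** *Scenario* (3) *is safe. It is tight for $p=(v_1,\dots,v_m)$, $m\ge w+2$, if the following conditions hold.*

1. *All hubs lie on $p$, at positions in $[w+3,m-2]$ that differ pairwise by at least 3.*
2. *$\pi(v_k)=k-1$ for $k\le w+1$, and $\pi(v_m)=w+1$.*
3. *Each hub has level $w-1$, its predecessor has level $w+1$, and its successor has level $w$.*
4. *Every other node of $p$ has level $w$ or $w+1$.*

*Proof:* Along any path, the second terms in (3) sum to at most $w+1+gj=\Gamma$, so $s$ is safe. Under the four conditions, the second term is at most 1 on every arc of $p$, and these terms sum to exactly $\Gamma$. ∎

Condition 1 ensures that conditions 2 and 3 never prescribe two levels for one node.

**5.2. Choosing the hubs.** Specifying each hub and each ladder node separately would cost a factor $n$ apiece. Instead, we locate a ladder node only up to a block of labels that contains few nodes of $p$. If that block is large, it is cheap to specify. If it must be small, then $p$ has several nodes in a small block, and these make cheap hubs.

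Give the nodes distinct binary labels of length $\kappa=\lceil\log_2n\rceil$. A *block of depth $\lambda$* is given by a string of length $\lambda$ and consists of the nodes whose labels start with it. There are $2^\lambda$ such blocks, each with at most $2^{\kappa-\lambda}$ nodes. The *parent* of a block is obtained by deleting the last bit of its string.

Let $\mu=\Gamma+6$, and let $p=(v_1,\dots,v_m)$ have $m\ge\mu$ nodes. A block is *crowded* if it contains at least $\mu$ nodes of $p$. Let $C_k$ be the block of least depth that contains $v_k$ and is not crowded. Its depth $\lambda_k$ lies in $\{1,\dots,\kappa\}$, and its parent is crowded. Put $\theta_k=\lambda_k-\kappa/4$.

**Lemma 5.** *For each admissible $(j,w)$, there is a set of $O(n^{(w+3j)/4}\log^{w+1}n)$ safe scenarios that contains a tight scenario for every path with at least $\mu$ nodes satisfying*

$$\sum_{k\le w}\theta_k\le j\max_{k\le w}\theta_k. \tag{4}$$

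*Proof:* We include one scenario for each choice of

- depths $\lambda_1,\dots,\lambda_w\in\{1,\dots,\kappa\}$ satisfying (4);
- blocks $C_1,\dots,C_w$ of these depths;
- a set $Z$ of $j$ nodes in the parent of the first block $C_k$ of largest depth;
- a map $f\in\mathcal F(w+2,\mu^2)$.

The scenario is (3), with $\pi=w-1$ on $Z$, $\pi=f$ on $(C_1\cup\dots\cup C_w)\setminus Z$, and $\pi=\max(f,w)$ elsewhere.

For given depths, the number of choices of blocks and hubs is at most $2^E$, where

$$E=\sum_{k\le w}\lambda_k+j\Big(\kappa+1-\max_{k\le w}\lambda_k\Big)\le\frac{(w+3j)\kappa}4+j$$

by (4). There are at most $\kappa^w$ choices of depths and $O(\log n)$ choices of $f$. This gives the stated size.

Now let $p$ satisfy (4), and choose its own blocks $C_1,\dots,C_w$. The parent from which $Z$ is taken is crowded. Since $\mu\ge w+3j+4$, it contains at least $3j$ nodes of $p$ at positions in $[w+3,m-2]$. Taking every third one gives $j$ hubs that satisfy condition 1 of Lemma 4.

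Fix levels on $p$ that satisfy conditions 2–4. Prescribe these values for $f$ on the nodes of $p$ in $C_1\cup\dots\cup C_w$, on $v_{w+1}$ and $v_m$, and on the neighbors of the hubs in $p$. These are at most $w\mu+2j+2\le\mu^2$ nodes, so a suitable $f$ exists. Only hubs and the nodes $v_1,\dots,v_w$ require a level below $w$, and the latter lie in the chosen blocks. Hence $\pi$ takes the prescribed values. All remaining nodes of $p$ outside $Z$ receive level $w$ or $w+1$, and Lemma 4 applies. ∎

*Proof of the upper bounds in Proposition 7:* By Proposition 3, $O(\log n)$ safe scenarios handle all paths with fewer than $\mu$ nodes.

For longer paths, take the admissible pair $j=w=\lceil(\Gamma-1)/4\rceil$. Inequality (4) always holds when $j=w$, so Lemma 5 gives the first upper bound. It also gives the second when 4 divides $\Gamma-1$.

It remains to treat $\Gamma-1=4i+r$ with $i\ge3$ and $1\le r\le3$. We use the scenarios of both pairs

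$$(j,w)=(i,\ i+r)\qquad\text{and}\qquad(j,w)=(i+1,\ i+r-3).$$

Both are admissible and satisfy $w+3j=\Gamma-1$. Given a path, let $\theta=\max_{k\le i+r}\theta_k$ and $\theta'=\max_{k\le i+r-3}\theta_k$.

- If $\theta\le0$, then $\sum_{k\le i+r}\theta_k\le(i+r)\theta\le i\theta$.
- If $\theta'\ge0$, then $\sum_{k\le i+r-3}\theta_k\le(i+r-3)\theta'\le(i+1)\theta'$.
- If $\theta'<0<\theta$, then $\sum_{k\le i+r}\theta_k\le3\theta\le i\theta$.

In each case, (4) holds for one of the two pairs. ∎

## 6. Conclusion

The number of scenarios needed for robust time windows can be far below the number of undominated extreme points. Delaying nodes rather than arcs takes the worst-case count from $n^{2\Gamma}$ to $n^\Gamma$, and it requires only a small change in column-and-row generation. Speed-ups bring the count down to $O(\log n)$ for routes of bounded length. For equal deviations and $\Gamma\ge13$, the optimal exponent on complete digraphs without a length limit is $(\Gamma-1)/4$.

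The constructions with speed-ups have large constants, and we have not tested them numerically. The exact exponent for equal deviations remains open for $\Gamma\in\{2,3,4,6,7,8,10,11,12\}$, as does the best base of the exponential dependence on $L$.

## Appendix A. Proof of the lower bound in Proposition 7

Let $\Gamma\ge2$, let $n$ be large, and put

$$\ell=\lfloor n^{1/4}\rfloor,\qquad\varepsilon=\frac{9\Gamma\ln n}{\ell},\qquad\eta=8\varepsilon.$$

Let $X$ be a sequence of $\ell$ independent uniform nodes. It is a path with probability at least $1-\ell^2/n\ge1/2$. Fix a safe scenario $s$, and call $X$ *tight* if it is a path and $s(X)=\Gamma$. We prove that, uniformly in $s$,

$$\Pr(X\text{ is tight})=O(\eta^{\Gamma-1}). \tag{5}$$

By Lemma 1, an exact set then has $\Omega(\eta^{-(\Gamma-1)})$ members, which is the required bound. We may assume $\Pr(X\text{ is tight})\ge n^{-\Gamma}$, since otherwise (5) holds.

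**A.1. The scenario is close to a difference of levels.** Call a triple $(u,z,v)$ of distinct nodes *loose* if $s_{uz}+s_{zv}<s_{uv}$. Call a pair $(u,v)$ of distinct nodes *loose* if more than $\ell$ other nodes $z$ satisfy $s_{uz}+s_{zv}>s_{uv}$. A tight $X$ has no loose triple or pair at consecutive positions. Otherwise, deleting or inserting a node would give a path of delay greater than $\Gamma$.

Let $\rho$ be the fraction of $N^2$ that is loose, or the fraction of $N^3$ that is loose. Considering $\lfloor\ell/3\rfloor$ disjoint groups of consecutive positions gives $n^{-\Gamma}\le(1-\rho)^{\lfloor\ell/3\rfloor}$. Hence $\rho\le4\Gamma\ln n/\ell$ in both cases.

Consequently, the fraction of triples that have a repeated node or violate $s_{uz}+s_{zv}=s_{uv}$ is at most

$$\frac{8\Gamma\ln n}{\ell}+\frac{\ell+3}n\le\varepsilon.$$

We now average over the first node, as in the usual proof of coboundary expansion of the simplex [8]. Some node $u_0$ is the first entry of at most $\varepsilon n^2$ such triples. Define real levels by $\pi(u_0)=0$ and $\pi(v)=s_{u_0v}$ for $v\ne u_0$.

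Call $(u,v)\in N^2$ *neutral* if $u\ne v$ and $s_{uv}=\pi(v)-\pi(u)$. At most $\varepsilon n^2$ pairs are not neutral. Call a node *regular* if it occurs in at most $n/4$ of these pairs. At most $\eta n$ nodes are irregular.

For regular $u,v$, at least $n/2$ nodes $z$ make both $(u,z)$ and $(z,v)$ neutral. We call them *connectors* from $u$ to $v$. Since $s\le1$, all regular $u,v$ satisfy

$$\pi(v)-\pi(u)\le2,\qquad\text{and}\qquad\pi(v)-\pi(u)\le1\ \text{ if }(u,v)\text{ is neutral}. \tag{6}$$

**A.2. A tight path contains a set of hubs.** Call $X$ *typical* if it has no $\Gamma+1$ consecutive irregular entries, and some two consecutive entries are regular and form a neutral pair. Since $\ell\eta^2\to0$,

$$\Pr(X\text{ is not typical})\le\ell\eta^{\Gamma+1}+(3\eta)^{\lfloor\ell/2\rfloor}=o(\eta^{\Gamma-1}). \tag{7}$$

A *link* is a path with regular ends and at most $\Gamma$ inner nodes, all of them irregular. A link $q$ from $u'$ to $v'$ is *profitable* if $s(q)>\pi(v')-\pi(u')$.

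A tight typical $X$ shares a node with every profitable link. Indeed, suppose it misses such a link $q$, and take a neutral arc $(u,v)$ of $X$ with regular ends. Choose distinct connectors $z$ from $u$ to $u'$ and $z'$ from $v'$ to $v$, both outside $X$ and $q$. Replacing $(u,v)$ with $u,z,q,z',v$ gives a path of delay $\Gamma+s(q)-\pi(v')+\pi(u')>\Gamma$, which is impossible.

Thus $X$ contains an inclusion-minimal set $Z$ of nodes that meets all profitable links. It may be empty. There are at most $(\Gamma+2)^j$ such minimal sets of size $j$, by the standard branching argument. Namely, order the profitable links, start from the empty set, and repeatedly add a node of $Z$ from the first link not yet met. By minimality this produces $Z$ in exactly $j$ steps, and each step has at most $\Gamma+2$ options.

**A.3. Each hub accounts for at most three units of delay.** Let $X$ be tight and typical, and let $Z$ be as above, with $|Z|=j$. Deleting $Z$ cuts $X$ into $j+1$ segments, some possibly empty. From each segment, delete first the maximal prefix and then the maximal suffix of irregular nodes. Each of these has at most $\Gamma$ nodes. Let $r$ be the total number of nodes in these prefixes and suffixes.

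We call the nonempty remaining pieces *cores*. Let $c\le j+1$ be their number. A core is *exceptional* if it has at least two nodes and its first and last nodes form a pair that is not neutral. Let $e$ be the number of exceptional cores.

A core from $u$ to $v$ is a single regular node or a concatenation of links. These links avoid $Z$, so none is profitable, and the delay of the core is at most $\pi(v)-\pi(u)$. By (6), this is at most 2 for an exceptional core and at most 1 for any other core.

Exactly $j+r+c-1$ arcs of $X$ lie outside the cores, and each has delay at most 1. Therefore

$$\Gamma=s(X)\le(j+r+c-1)+c+e\le3j+r+e+1. \tag{8}$$

**A.4. Counting.** For a given $j$, record the set $Z$, the position in $X$ of each of its nodes, the lengths of the deleted prefixes and suffixes, and which segments have an exceptional core. The number of possible records is at most

$$(\Gamma+2)^j\,\ell^j\,\big(2(\Gamma+1)^2\big)^{j+1}.$$

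A record requires $j$ specified entries to equal specified nodes, $r$ specified entries to be irregular, and $e$ specified pairs of entries not to be neutral. These requirements concern disjoint sets of positions and are therefore independent. By (8) and $\eta\le1$, they hold with probability at most

$$n^{-j}\eta^{r+e}\le n^{-j}\eta^{\Gamma-1-3j}.$$

Using $\ell/n\le\ell^{-3}$, we obtain

$$\Pr(X\text{ is tight and typical})\le2(\Gamma+1)^2\,\eta^{\Gamma-1}\sum_{j\ge0}\left(\frac{2(\Gamma+2)(\Gamma+1)^2}{(\eta\ell)^3}\right)^j.$$

Since $\eta\ell=72\Gamma\ln n$, the sum is at most 2 for large $n$. Together with (7), this proves (5). ∎
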